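\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{COR}[THM]{Corollary}
\theoremstyle{definition}
\newtheorem{ASSU}[THM]{Assumption}
\newtheorem{REM}[THM]{Remark}
\newtheorem{EXA}[THM]{Example}
\numberwithin{equation}{section}
\newcommand{\vc}{\bm}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\vA}{\vc{A}}
\newcommand{\vB}{\vc{B}}
\newcommand{\vE}{\vc{E}}
\newcommand{\vF}{\vc{F}_+}
\newcommand{\vG}{\vc{G}}
\newcommand{\vI}{\vc{I}}
\newcommand{\vP}{\vc{P}}
\newcommand{\vU}{\vc{U}}
\newcommand{\ve}{\vc{e}}
\newcommand{\vg}{\vc{g}}
\newcommand{\vr}{\vc{r}}
\newcommand{\vv}{\vc{v}}
\newcommand{\vw}{\vc{w}}
\newcommand{\vx}{\vc{x}}
\newcommand{\vz}{\vc{z}}
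\newcommand{\vpi}{\vc{\pi}}
\newcommand{\piN}{\vc{\pi}^{(N)}}
\newcommand{\vPi}{\vc{\Pi}}
\newcommand{\vLa}{\vc{\Lambda}}
\newcommand{\oD}{\ol{D}}

\begin{document}

\begin{center}
{\large\bf CONVERGENCE FORMULAS BEYOND THE LEADING ORDER FOR THE LEVEL-INCREMENT TRUNCATION APPROXIMATION OF M/G/1-TYPE MARKOV CHAINS}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies how the stationary distribution $\vpi$ of an M/G/1-type Markov chain changes when the level increments are truncated at $N$, under the standard irreducibility and drift conditions. Suppose that the $G$-matrix is aperiodic. The main result then shows that the approximation $\piN$ satisfies $(1-\eps_N)\piN(k)=\vpi(k)$ up to a relative error $O(\rho^{N-k})$, uniformly over the levels $k\le N$, where $\rho<1$ and $\eps_N$ is an explicit scalar. The tail of the increments need not be regular. In the long-tailed case, where only the leading term was known, this gives the level-wise error to all orders. A weaker remainder bound holds for every period. We further show that a computable rescaling of $\piN$ converges geometrically at each level however heavy the tail is, provided that the truncation is slightly modified in the periodic case. Finally, for an aperiodic $G$-matrix we obtain the total variation error to first order for arbitrary tails and to second order under a subexponential condition, and we identify an extra term caused by periodicity.
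\end{abstract}

\section{Introduction}

M/G/1-type Markov chains \cite{Neut89} are the basic model for the algorithmic analysis of semi-Markovian queues. Their stationary distribution $\vpi=(\vpi(0),\vpi(1),\dots)$ is usually computed by Ramaswami's recursion \cite{Rama88}. The recursion contains infinite sums, so in practice every upward jump of more than $N$ levels is replaced with a jump of $N$ levels. The stationary distribution $\piN$ of the modified chain is called the {\it level-increment (LI) truncation approximation} to $\vpi$.

The error of this approximation has been analyzed in three papers by Ouchi and Masuyama. The first \cite[Theorem~5.2]{OM-sub} assumes that the integrated tails of the increments are asymptotically proportional to the tail $\ol{F}$ of a long-tailed distribution. It shows that, for each fixed level $k$,
\begin{equation}\label{eq:old}
\lim_{N\to\infty}\frac{\piN(k)-\vpi(k)}{\ol{F}(N)}
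=\frac{\vpi(0)\vc{c}_B+\ol{\vpi}(0)\vc{c}_A}{|\sigma|}\,\vpi(k),
\end{equation}
in the notation of Section~\ref{sec:model}. The second \cite{OM-geo} proves the analogue of \eqref{eq:old} for geometric-type tails and an aperiodic $G$-matrix. The third \cite{OM-tv} treats the total variation error for an aperiodic $G$-matrix and a subclass of long-tailed distributions, and it leaves the light-tailed and periodic cases open. A formula similar to \eqref{eq:old} is known for finite-level chains \cite{MKK}.

All these results give a leading term only. The level-wise ones concern a fixed level, and each requires a regular tail. They also suggest that heavy tails make accurate computation expensive, because $\ol{F}$ may decay very slowly.

The main contribution of this paper is to replace \eqref{eq:old} with a nonasymptotic formula whose remainder is exponentially small. We give an explicit scalar $\eps_N$ such that, if the $G$-matrix is aperiodic, then
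\begin{equation}\label{eq:intro}
\|(1-\eps_N)\piN(k)-\vpi(k)\|\le C\,\oD(N)\,\rho^{N-k},\qquad 0\le k\le N.
\end{equation}
Here $\rho<1$, and $\oD(N)$ is the stationary probability of a jump of more than $N$ levels. For a periodic $G$-matrix the bound holds without the factor $\rho^{N-k}$, which still implies \eqref{eq:old}. Nothing is assumed on the increments beyond the finite means needed for stability. From this formula and the identity behind it we derive the following.
\begin{enumerate}
\item[(a)] In the setting of \eqref{eq:old} with an aperiodic $G$-matrix, we expand the error to all orders, and we show that \eqref{eq:old} holds in the relative sense up to a distance of order $\log(1/\ol{F}(N))$ from level $N$. For general chains we give a necessary and sufficient condition for the leading-order formula.
\item[(b)] Dividing $\piN$ by a computable scalar gives geometric convergence at every level. In the periodic case the jumps have to be truncated modulo the period.
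\item[(c)] For an aperiodic $G$-matrix we find the total variation error to first order for every tail, and to second order if $F$ is subexponential. This also corrects a constant in \cite{OM-tv}. For a periodic $G$-matrix we find an extra term, which can dominate.
\end{enumerate}
An example shows that \eqref{eq:intro}, the range of levels in (a), and the rate in (b) are essentially sharp.

Our analysis builds on several earlier ideas. The expression of the error through differences of powers of the $G$-matrix is due to \cite[Lemma~4.2]{OM-sub}, and the geometric decay of these differences is used in \cite{OM-geo,OM-tv}. Exact proportionality between finite- and infinite-buffer distributions is classical for the M/G/1 queue \cite{Keil66} and is known for some queues with correlated input \cite{Ishi99}. Formula \eqref{eq:intro} is an approximate relation of that kind. The new steps are to find the proportionality constant in closed form, by a mean-drift identity, and to control the error on all levels, including those above $N$.

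The remainder is organized as follows. Section~\ref{sec:model} collects preliminaries. Section~\ref{sec:LI} defines the truncation and states a difference formula. Sections~\ref{sec:level} and \ref{sec:tv} present the level-wise and the total variation formulas, respectively. Section~\ref{sec:concl} concludes the paper, and the appendices contain the main proofs.

\section{M/G/1-type Markov Chains}\label{sec:model}

This section fixes the notation, defines the model, and introduces the matrices that appear in our formulas.

\subsection{Notation and conventions}

Let $\bbZ_+=\{0,1,\dots\}$, $\bbN=\{1,2,\dots\}$, $a\wedge b=\min(a,b)$, and $a\vee b=\max(a,b)$. We write $\ve$ for a column vector of ones, $\vI$ for the identity matrix, and $\vc{O}$ for the zero matrix. Inequalities, absolute values $|\vv|$, and positive and negative parts $\vv^\pm$ are taken elementwise. The norm $\|\cdot\|$ is the maximum absolute row sum. For a row vector it is thus the total variation norm $\|\vv\|=|\vv|\ve$.

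The letter $C$ denotes a finite constant that may change from line to line. It depends only on the original transition matrix $\vP$ and on the number $\rho$ fixed in Section~\ref{subsec:G}. The same applies to the constants implied by $O(\cdot)$.

\subsection{Definition and basic assumptions}

We consider a Markov chain whose states are pairs $(k,i)$ of a level $k\in\bbZ_+$ and a phase $i$. Level $0$ has $M_0<\infty$ phases, every other level has $M_1<\infty$ phases, and the transition matrix is
\[
\vP=\begin{pmatrix}
\vB(0)&\vB(1)&\vB(2)&\vB(3)&\cdots\\
\vB(-1)&\vA(0)&\vA(1)&\vA(2)&\cdots\\
\vc{O}&\vA(-1)&\vA(0)&\vA(1)&\cdots\\
\vc{O}&\vc{O}&\vA(-1)&\vA(0)&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
\]
The next assumption is in force throughout the paper.

\begin{ASSU}\label{as:basic}
(i) $\vP$ is irreducible; (ii) $\vA:=\sum_{n\ge-1}\vA(n)$ is irreducible and stochastic, with stationary vector $\vc{\varpi}$; (iii) $\ol{\vc{m}}_B:=\sum_{n\ge1}n\vB(n)\ve$ is finite; and (iv) $\sigma:=\vc{\varpi}\ol{\vc{m}}_A<0$, where $\ol{\vc{m}}_A=\sum_{n\ge-1}n\vA(n)\ve$.
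\end{ASSU}

The chain is then positive recurrent \cite[Chapter~XI, Proposition~3.1]{Asmu03}, with stationary distribution $\vpi>\vc{0}$. For $n\in\bbZ_+$, let $\ol{\vA}(n)=\sum_{m>n}\vA(m)$ and $\ol{\vB}(n)=\sum_{m>n}\vB(m)$. Similarly, let $\ol{\vv}(n)=\sum_{m>n}\vv(m)$ for a summable row vector $\vv=(\vv(0),\vv(1),\dots)$. For $n,\ell\in\bbN$, we put $\vP_0(n)=\vB(n)$ and $\vP_\ell(n)=\vA(n)$.

The stationary probability of a jump of more than $n$ levels is
\[
\oD(n)=\vpi(0)\ol{\vB}(n)\ve+\ol{\vpi}(0)\ol{\vA}(n)\ve .
\]
We suppose that $\oD(n)>0$ for all $n$, since otherwise the truncation is eventually exact. For $n\in\bbZ_+$,
\begin{equation}\label{eq:D}
\|\ol{\vA}(n)\|+\|\ol{\vB}(n)\|\le C\oD(n),\qquad
\oD(n)\le\ol{\vpi}(n)\ve,\qquad
\oD(n)\le C\vpi(n)\ve .
\end{equation}
The first bound follows from $\vpi>\vc{0}$. The second holds because a jump of more than $n$ levels ends above level $n$. For the third we may take $n\ge2$. The stationary flow from the levels below $n$ to the other levels is at least $\vpi(0)\ol{\vB}(n)\ve+\vpi(1)\ol{\vA}(n)\ve$, and it equals the reverse flow $\vpi(n)\vA(-1)\ve\le\vpi(n)\ve$.

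The hypothesis of \eqref{eq:old} is the following \cite[Assumption~5.1]{OM-sub}. We use it only where we say so.

\begin{ASSU}\label{as:long}
There is a distribution $F$ on $\bbZ_+$ that is long-tailed, i.e., $\ol{F}:=1-F>0$ and $\ol{F}(N+1)/\ol{F}(N)\to1$, such that
\[
\lim_{N\to\infty}\frac{\sum_{n>N}\ol{\vA}(n)\ve}{\ol{F}(N)}=\vc{c}_A,\qquad
\lim_{N\to\infty}\frac{\sum_{n>N}\ol{\vB}(n)\ve}{\ol{F}(N)}=\vc{c}_B,
\]
where the vectors $\vc{c}_A$ and $\vc{c}_B$ are finite and not both zero.
\end{ASSU}

If, in addition, $F$ is subexponential, i.e., $\ol{F*F}(N)/\ol{F}(N)\to2$, then \cite[Theorem~3.1]{Masu16} gives
\begin{equation}\label{eq:tail}
\lim_{N\to\infty}\frac{\ol{\vpi}(N)\ve}{\ol{F}(N)}=\frac{\vpi(0)\vc{c}_B+\ol{\vpi}(0)\vc{c}_A}{|\sigma|}.
\end{equation}

\subsection{The $G$-matrix and occupation matrices}\label{subsec:G}

Let $(\vG)_{i,j}$ be the probability that the chain started from $(2,i)$ first enters level $1$ in phase $j$. The matrix $\vG$ is stochastic and satisfies $\vG=\sum_{n\ge-1}\vA(n)\vG^{n+1}$ \cite[Chapter~2]{Neut89}. It has exactly one closed communicating class \cite[Proposition~2.1]{Kimu10}. We denote by $d$ the period of this class and by $\vg$ the stationary vector of $\vG$, and we call $\vG$ {\it aperiodic} if $d=1$.

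Let $\vPi=\lim_{n\to\infty}\vG^{dn}$. Thus $\vPi\vG^d=\vPi$, and $\vPi=\ve\vg$ if $d=1$. Let $\lambda_*$ be the largest modulus of an eigenvalue of $\vG$ in the open unit disk ($\lambda_*=0$ if there is none), and fix any $\rho\in(\lambda_*,1)$. The Jordan decomposition of $\vG$ yields
\begin{equation}\label{eq:Gn}
\|\vG^n-\vPi\vG^n\|\le C\rho^n,\qquad n\in\bbZ_+.
\end{equation}

Next, let $(\vE(n))_{i,j}$ be the mean number of visits to $(m+n,j)$ before the first entrance to level $m-1$, for the chain started from $(m,i)$; time zero is counted. This matrix does not depend on $m\in\bbN$, and we set $\vE(n)=\vc{O}$ for $n<0$. Positive recurrence gives $\sum_n\|\vE(n)\|<\infty$. Define
\[
\vU(n)=\sum_{i=0}^\infty\vG^i\vE(n+i),\qquad n\in\bbZ .
\]
The matrices $\vU(n)$ are bounded, and
\begin{equation}\label{eq:U}
\vU(-n)=\vG^n\vU(0)\quad(n\in\bbZ_+),\qquad \vg\vU(0)=\vc{\varpi}/|\sigma|.
\end{equation}
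To see the second identity, note that $\vv:=\vg\vU(0)=\vg\sum_n\vE(n)$ is the mean phase occupation during a passage from level $2$ to level $1$ with initial phase distribution $\vg$. The final phase also has distribution $\vg$, so $\vv\vA=\vv$. The increments add up to $-1$, so $\vv\ol{\vc{m}}_A=-1$.

Finally, let $\vF(m;k)$ be the matrix of mean numbers of visits to level $k$, starting from level $m$, before the first entrance to level $0$ at a positive time. In particular, $\vF(0;0)=\vI$ and $\vpi(k)=\vpi(0)\vF(0;k)$. Cutting a path at its first entrances to the levels $m-1,\dots,1$, we have
\begin{equation}\label{eq:F}
\vF(m;k)=\sum_{j=1}^m\vG^{m-j}\vE(k-j)=\vU(k-m)-\vG^m\vU(k),\qquad m,k\in\bbN .
\end{equation}
Hence these matrices are bounded, and $\vF(m;k)=\vG^{m-k}\vF(k;k)$ for $m\ge k\ge1$.

\section{The LI Truncation Approximation}\label{sec:LI}

This section defines the LI truncation, in a slightly more general form than usual, and then presents the difference formula on which all our results rest.

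Fix $N,s\in\bbN$. For $n>N$, let $\phi(n)$ be the integer in $\{N,\dots,N+s-1\}$ that is congruent to $n$ modulo $s$. Let $\vP^{(N)}$ be obtained from $\vP$ by shortening each upward jump of $n>N$ levels to $\phi(n)$ levels, without changing the phase transition. We call this the {\it LI truncation with span $s$}. The usual LI truncation is the case $s=1$; other spans serve only to restore geometric bounds when $d\ge2$. Let $\piN$ be any stationary distribution of $\vP^{(N)}$. One always exists (see Appendix~\ref{app:lem}).

The mean numbers of levels removed per step are given by
\[
\vc{a}_N=\sum_{n>N}(n-\phi(n))\vA(n)\ve,\qquad \vc{b}_N=\sum_{n>N}(n-\phi(n))\vB(n)\ve .
\]
The truncated chain therefore has mean drift $\sigma_N:=\sigma-\vc{\varpi}\vc{a}_N\in[-1,\sigma]$. We define
\begin{equation}\label{eq:eps}
\eps_N=\frac{\vpi(0)\vc{b}_N+\ol{\vpi}(0)\vc{a}_N}{|\sigma_N|},\qquad
\wh{\eps}_N=\frac{\piN(0)\vc{b}_N+\ol{\vpi}^{(N)}(0)\vc{a}_N}{|\sigma|}.
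\end{equation}
Each of these pairs the stationary distribution of one chain with the drift of the other. We have $0\le\eps_N\le\sum_{n\ge N}\oD(n)/|\sigma|\to0$, and
\begin{equation}\label{eq:eps1}
\eps_N=\frac{1}{|\sigma_N|}\sum_{n\ge N}\oD(n)\ge\oD(N)\qquad\text{if } s=1.
\end{equation}

Truncation also changes the phase in which the chain descends through level $N$. To measure this effect, we define, for a summable row vector $\vv$,
\[
\vw_N[\vv]=\sum_{\ell=0}^\infty\vv(\ell)\sum_{n>N}\vP_\ell(n)\bigl(\vG^{\ell+\phi(n)-N}-\vG^{\ell+n-N}\bigr),
\]
and we put $\vw_N=\vw_N[\vpi]$ and $\wh{\vw}_N=\vw_N[\piN]$. Clearly, $\vw_N[\vv]\ve=0$. Let $\tau(j)=\sup_{t\in\bbZ_+}\|\vG^j-\vG^{j+ts}\|$. Since $n-\phi(n)$ is a multiple of $s$, it follows from \eqref{eq:D} and \eqref{eq:Gn} that, for $j\in\bbZ_+$,
\begin{equation}\label{eq:w}
\|\vw_N[\vv]\vG^j\|\le C\|\vv\|\oD(N)\tau(j),\qquad
\tau(j)\le\begin{cases}2&\text{always},\\ C\rho^j&\text{if $d$ divides $s$}.\end{cases}
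\end{equation}

The vector $\vc{\eta}:=\piN(\vP^{(N)}-\vP)$ vanishes on the levels below $N$. Let
\[
\vz(0)=\vc{0},\qquad \vz(k)=\sum_{m\ge N}\vc{\eta}(m)\vF(m;k),\quad k\in\bbN .
\]
Since $\sum_m\vc{\eta}(m)\vG^{m-N}=\wh{\vw}_N$, we have
\begin{equation}\label{eq:z}
\vz(k)=\wh{\vw}_N\vG^{N-k}\vF(k;k),\qquad 1\le k\le N.
\end{equation}

\begin{LEM}\label{lem:diff}
Under Assumption~\ref{as:basic}, for all $N,s\in\bbN$ and $k\in\bbZ_+$,
\begin{align}
(1-\eps_N)\piN(k)-\vpi(k)&=(1-\eps_N)\vz(k)+\vc{\xi}(k),\label{eq:diff1}\\
\piN(k)-(1+\wh{\eps}_N)\vpi(k)&=\vz(k)+\wh{\vc{\xi}}(k),\label{eq:diff2}
\end{align}
where $|\vc{\xi}(k)|+|\wh{\vc{\xi}}(k)|\le C\|\wh{\vw}_N\vG^{N-1}\|\,\vpi(k)$.
\end{LEM}

\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

For $s=1$ and $k\le N$, equation \eqref{eq:diff2} is a variant of \cite[Lemma~4.2]{OM-sub}. Its scalar factor depends on $\piN$, whereas that of \eqref{eq:diff1} does not.

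\section{Level-wise Convergence Formulas}\label{sec:level}

This section presents the main theorem, three corollaries, and an example on their sharpness.

\begin{THM}\label{th:main}
Under Assumption~\ref{as:basic}, the following hold for all $N,s\in\bbN$.
\begin{enumerate}
\item[(i)] For $0\le k\le N$,
\begin{equation}\label{eq:main1}
\|(1-\eps_N)\piN(k)-\vpi(k)\|\le C\|\wh{\vw}_N\vG^{N-(k\vee1)}\|\le C\oD(N)\,\tau(N-(k\vee1)).
\end{equation}
\item[(ii)] If $d$ divides $s$, in particular if $\vG$ is aperiodic and $s=1$, then, for $0\le k\le N$,
\begin{equation}\label{eq:main2}
\|(1-\eps_N)\piN(k)-\vpi(k)\|\le C\oD(N)\rho^{N-k}\le C\rho^{N-k}\vpi(k)\ve .
\end{equation}
\item[(iii)] There is some $k_0\in\bbN$, depending only on $\vP$, such that, for $k_0\le k\le N$,
\begin{equation}\label{eq:main3}
\|(1-\eps_N)\piN(k)-\vpi(k)\|\ge\tfrac18\|\wh{\vw}_N\vG^{N-k}\|.
\end{equation}
\end{enumerate}
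\end{THM}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (i) and Scheff\'e's lemma give $\|\piN-\vpi\|\to0$, as in \cite[Theorem~4.3]{OM-sub}. We use this fact freely.

\begin{REM}
The rate can often be bounded without computing $\vG$. Let $\mu=\sum_j\min_i(\vA(-1))_{i,j}$. Since $\vG\ge\vA(-1)$, we have $\|\vv\vG\|\le(1-\mu)\|\vv\|$ whenever $\vv\ve=0$, and so $\tau(j)\le2(1-\mu)^j$. If $\vA(-1)$ has rank one, then so does $\vG=\vE(0)\vA(-1)$, and $\tau(j)=0$ for $j\ge1$. In that case $(1-\eps_N)\piN(k)=\vpi(k)$ exactly, for $N\ge2$ and $k<N$.
\end{REM}

The first corollary expands the error of the usual LI truncation.

\begin{COR}\label{cor:exp}
Let $s=1$, $\delta_N=\sum_{n\ge N}\oD(n)/|\sigma|$, and $\alpha_N=\vc{\varpi}\vc{a}_N/|\sigma|$. For all sufficiently large $N$, uniformly in $0\le k\le N$,
\begin{equation}\label{eq:exp}
\piN(k)-\vpi(k)=\sum_{j=0}^\infty\delta_N(\delta_N-\alpha_N)^j\,\vpi(k)
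+\begin{cases}O(\oD(N)\rho^{N-k}),&d=1,\\ O(\oD(N)),&d\ge2.\end{cases}
\end{equation}
\end{COR}

\begin{proof}
Divide \eqref{eq:main1} by $1-\eps_N$ and use \eqref{eq:w}. Since $\eps_N=\delta_N/(1+\alpha_N)$, we have $\eps_N/(1-\eps_N)=\delta_N/(1+\alpha_N-\delta_N)$, which is the sum of the series.
\end{proof}

Under Assumption~\ref{as:long}, both $\delta_N/\ol{F}(N)$ and $\eps_N/\ol{F}(N)$ tend to the scalar in \eqref{eq:old}. Moreover, $\alpha_N=O(\ol{F}(N))$ and $\oD(N)=|\sigma|(\delta_N-\delta_{N+1})=o(\ol{F}(N))$. Thus \eqref{eq:exp} implies \eqref{eq:old} for every period, and \eqref{eq:old} corresponds to the term $j=0$. If $d=1$, then the whole series is meaningful: its $j$-th term is $O(\ol{F}(N)^{j+1})$, whereas the remainder at a fixed level is smaller than every power of $\ol{F}(N)$, because $\log\ol{F}(N)=o(N)$.

The second corollary describes the chains and the levels for which the leading term suffices. For $s=1$, let
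\[
R_N(k)=\frac{\|\piN(k)-\vpi(k)-\eps_N\vpi(k)\|}{\eps_N\,\vpi(k)\ve}.
\]

\begin{COR}\label{cor:range}
Let $s=1$.
\begin{enumerate}
\item[(i)] $R_N(k)\to0$ for every fixed $k$ if and only if $\|\vw_N\vPi\|=o(\eps_N)$. This condition holds if $d=1$, and also if $\oD(N)=o(\eps_N)$.
\item[(ii)] If $d=1$, then $R_N(k_N)\to0$ for any levels $k_N\le N$ such that $\rho^{N-k_N}=o(\eps_N)$.
\end{enumerate}
\end{COR}

\begin{proof}
Since $(1-\eps_N)\{\piN-(1+\eps_N)\vpi\}=(1-\eps_N)\piN-\vpi+\eps_N^2\vpi$, we have $R_N(k_N)\to0$ if and only if
\begin{equation}\label{eq:crit}
\|(1-\eps_N)\piN(k_N)-\vpi(k_N)\|=o(\eps_N\vpi(k_N)\ve).
\end{equation}
Part (ii) now follows from \eqref{eq:main2}. For (i), the sequence $\|\vw_N\vPi\vG^j\|$ is nonincreasing and periodic in $j$, hence constant. By \eqref{eq:w}, $\|\wh{\vw}_N-\vw_N\|=o(\oD(N))$. These facts and \eqref{eq:Gn} give $\|\wh{\vw}_N\vG^{N-k}\|=\|\vw_N\vPi\|+o(\oD(N))$ for fixed $k$. The equivalence then follows from \eqref{eq:eps1}, \eqref{eq:main1}, and \eqref{eq:main3} with $k=k_0$. Finally, $\|\vw_N\vPi\|\le C\oD(N)$, and $\vw_N\vPi=\vw_N\ve\vg=\vc{0}$ if $d=1$.
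\end{proof}

Part (i) contains the level-wise theorems of both \cite{OM-sub} and \cite{OM-geo}. For power tails, part (ii) covers all levels up to $N-c\log N$ with a suitable constant $c$.

The third corollary removes the slowly decaying part of the error. The scalar $\wh{\eps}_N$ in \eqref{eq:eps} can be computed from the truncated chain and the mean vectors $\ol{\vc{m}}_A$ and $\ol{\vc{m}}_B$. Indeed, $\vc{a}_N$ and $\vc{b}_N$ are the differences between these vectors and their truncated versions.

\begin{COR}\label{cor:rescale}
Suppose that $d$ divides $s$, and let $\wh{\vpi}^{(N)}=\piN/(1+\wh{\eps}_N)$. For all $N\in\bbN$ and $0\le k\le N$,
\begin{align*}
\|\wh{\vpi}^{(N)}(k)-\vpi(k)\|&\le C\oD(N)\rho^{N-k}\le C\rho^{N-k}\vpi(k)\ve,\\
\Bigl|1-\sum_{\ell=0}^k\wh{\vpi}^{(N)}(\ell)\ve-\ol{\vpi}(k)\ve\Bigr|&\le C\oD(N)\rho^{N-k}\le C\rho^{N-k}\ol{\vpi}(k)\ve .
\end{align*}
\end{COR}

\begin{proof}
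Divide \eqref{eq:diff2} by $1+\wh{\eps}_N\ge1$, and apply \eqref{eq:z}, \eqref{eq:w}, and \eqref{eq:D}. This gives the first line. Summing over the levels $0,\dots,k$ gives the second.
\end{proof}

Hence $N=K+O(\log(1/\delta))$ suffices for relative accuracy $\delta\le1/2$ in all level and tail probabilities up to level $K$. By comparison, if $\oD(N)\sim cN^{-\alpha}$ with $\alpha>1$, then the usual approximation needs $N$ of order $\delta^{-1/(\alpha-1)}$, even at level $0$. Note that $\wh{\vpi}^{(N)}$ is in general only a subprobability vector, and no improvement is claimed above level $N$.

\begin{EXA}\label{ex}
Let $b$ be a strictly positive distribution on $\bbN$ with finite mean, and let $-1\le\lambda<1$. Take $M_0=1$, $M_1=2$, $\vB(-1)=\ve$, $\vB(0)=0$, $\vB(n)=b(n)(1,0)$ for $n\ge1$, $\vA(n)=\vc{O}$ for $n\ge0$, and
\[
\vA(-1)=\vG=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}.
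\]
Then $\sigma=\sigma_N=-1$, $\pi(0)=1/(1+\sum_nnb(n))$, and
\[
\vpi(k)=\frac{\pi(0)}2\sum_{n\ge k}b(n)\{(1,1)+\lambda^{n-k}(1,-1)\},\qquad k\in\bbN .
\]
Let $s=1$. The same formulas apply to the truncated chain, and they give
\begin{equation}\label{eq:ex}
(1-\eps_N)\piN(k)-\vpi(k)=\tfrac12\beta_N\lambda^{N-k}(1,-1),\qquad 1\le k\le N,
\end{equation}
where $\beta_N=\pi(0)\sum_{n>N}b(n)(1-\lambda^{n-N})=\|\vw_N\|$. Now let $0<\lambda<1$, so that $\lambda_*=\lambda$, and let $\oD(N)\sim cN^{-\alpha}$ with $\alpha>1$.

First, $(1-\lambda)\oD(N)\le\beta_N\le\oD(N)$. Thus the remainder \eqref{eq:ex} has exact order $\oD(N)\lambda_*^{N-k}$, and \eqref{eq:main2} fails for every $\rho<\lambda_*$.

Second, $\vpi(k)\ve=\oD(k-1)$. By \eqref{eq:crit}, for $N/2\le k_N\le N$ we have $R_N(k_N)\to0$ if and only if $\lambda_*^{N-k_N}=o(\eps_N)$.

Third, define $b'$ by splitting each mass $b(n)$, $n>N$, equally between $N+1$ and $2n-N-1$. This changes none of $\vP^{(N)}$, $\ol{\vc{m}}_A$, and $\ol{\vc{m}}_B$. However, $\pi(0)\sum_{n>N}b'(n)\lambda^{n-N}\ge\lambda\oD(N)/2$, while the same sum for $b$ is $o(\oD(N))$. The two stationary distributions therefore differ by at least $(\lambda/2-o(1))\oD(N)\lambda_*^{N-k}$ at each level $1\le k\le N$. So no approximation that uses only the data of Corollary~\ref{cor:rescale} has an error of smaller order for both chains.
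\end{EXA}

\section{Total Variation Convergence Formulas}\label{sec:tv}

This section considers the usual LI truncation ($s=1$) on all levels. We treat the aperiodic case first and then a general period.

The error near and above level $N$ is described by
\[
\vLa_N[\vv](m)=\sum_{\ell=0}^\infty\vv(\ell)\sum_{t=1}^\infty\vP_\ell(N+t)\{\vU(m-\ell)-\vU(m-\ell-t)\},\qquad m\in\bbZ .
\]
Let $\vLa_N=\vLa_N[\vpi]$ and $\gamma_N=\sum_{m\in\bbZ}\|\vLa_N(m)^+\|$. Neither quantity involves $\piN$.

\begin{THM}\label{th:tv}
Suppose that Assumption~\ref{as:basic} holds and $s=d=1$. Then $0\le\gamma_N\le C\oD(N)$, and, as $N\to\infty$,
\begin{gather}
\sup_{k\in\bbN}\|(1-\eps_N)\piN(k)-\vpi(k)-\vLa_N(k-N)\|=O\bigl(\oD(N)(\eps_N+\rho^N)\bigr),\label{eq:all}\\
\|\piN-\vpi\|=2\eps_N+2\gamma_N+o(\eps_N).\label{eq:tv1}
\end{gather}
If, in addition, Assumption~\ref{as:long} holds with a subexponential $F$, then
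\begin{equation}\label{eq:tv2}
\|\piN-\vpi\|=2\eps_N+2\gamma_N+o\bigl(\oD(N)+\eps_N^2\bigr).
\end{equation}
\end{THM}

\begin{proof}
See Appendix~\ref{app:tv}.
\end{proof}

Since $\eps_N=\delta_N-\alpha_N\delta_N+o(\eps_N^2)$ in the setting of \eqref{eq:tv2}, the leading term $2\delta_N$ has two corrections, $-2\alpha_N\delta_N$ and $2\gamma_N$. If $\oD(N)\sim cN^{-\alpha}$, they are $O(N^{2-2\alpha})$ and $O(N^{-\alpha})$, respectively. For regular tails, $\gamma_N/\oD(N)$ has a limit.

\begin{COR}\label{cor:tv}
Let $s=d=1$, and suppose that
\[
\frac{\ol{\vB}(N)}{\oD(N)}\to\vc{C}_0,\qquad \frac{\ol{\vA}(N)}{\oD(N)}\to\vc{C}_1,\qquad \frac{\oD(N+1)}{\oD(N)}\to q\in[0,1].
\]
Let $\vc{V}(m)=(1-q)\sum_{t\ge1}q^{t-1}\vU(m-t)$ if $q<1$, and $\vc{V}(m)=\ve\vc{\varpi}/|\sigma|$ if $q=1$. Then
\[
\lim_{N\to\infty}\frac{\gamma_N}{\oD(N)}=\gamma:=\sum_{m\in\bbZ}\Bigl\|\Bigl(\sum_{\ell=0}^\infty\vpi(\ell)\vc{C}_{\ell\wedge1}\{\vU(m-\ell)-\vc{V}(m-\ell)\}\Bigr)^+\Bigr\|<\infty .
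\]
In particular, if $q<1$, then we have the geometric convergence formula
\[
\lim_{N\to\infty}\frac{\|\piN-\vpi\|}{\oD(N)}=\frac{2}{(1-q)|\sigma|}+2\gamma .
\]
\end{COR}

\begin{proof}
For fixed $t\ge1$, the matrix $\vP_\ell(N+t)/\oD(N)$ tends to $(1-q)q^{t-1}\vc{C}_{\ell\wedge1}$, and its sum over $t$ tends to $\vc{C}_{\ell\wedge1}$. If $q<1$, then the convergence holds in $\ell^1$ with respect to $t$, by Scheff\'e's lemma. If $q=1$, then all the mass escapes to $t=\infty$, where $\vU(m-t)\to\ve\vc{\varpi}/|\sigma|$ by \eqref{eq:U}. In both cases,
\[
\frac1{\oD(N)}\sum_{t\ge1}\vP_\ell(N+t)\vU(m-t)\to\vc{C}_{\ell\wedge1}\vc{V}(m).
\]
The first limit follows by dominated convergence in $\ell$ and then in $m$, using \eqref{eq:Lam} below. If $q<1$, then \eqref{eq:eps1} gives $\eps_N/\oD(N)\to1/((1-q)|\sigma|)$, and \eqref{eq:tv1} gives the second limit.
\end{proof}

\begin{REM}
Under Assumption~\ref{as:long} with $d=1$, formula \eqref{eq:tv1} gives $\|\piN-\vpi\|/\eps_N\to2$. Theorem~3.5 of \cite{OM-tv} (arXiv version), stated for the same norm under stronger conditions, amounts to the limit $1$. That constant should be doubled. Indeed, \eqref{eq:old} and Fatou's lemma already give $\liminf_N\|(\piN-\vpi)^+\|/\eps_N\ge1$, and the negative part has the same mass. This mass escapes to infinity, so it is lost when the limit and the sum over levels are interchanged.
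\end{REM}

When $\vG$ is periodic, a shortened jump affects the phase during the entire descent from level $N$. This produces an additional term.

\begin{THM}\label{th:per}
Suppose that Assumption~\ref{as:basic} holds and $s=1$. For any period $d$,
\begin{equation}\label{eq:per}
\|\piN-\vpi\|=2\eps_N+\frac{N}{|\sigma|}\|\vw_N\vPi\|+o\bigl(\eps_N+N\oD(N)\bigr).
\end{equation}
\end{THM}

\begin{proof}
See Appendix~\ref{app:tv}.
\end{proof}

Formula \eqref{eq:per} is an asymptotic equivalence if $N\oD(N)=O(\eps_N)$, as for power tails, or if $\|\vw_N\vPi\|/\oD(N)$ is bounded away from zero.

Example~\ref{ex} shows that the extra terms in both theorems do occur. For $0<\lambda<1$, it has $\gamma_N=\beta_N/(2(1-\lambda))\ge\oD(N)/2$. For $\lambda=-1$, it has $d=2$ and $\vPi=\vI$, and the following two choices of $b$ both give $\beta_N\sim\oD(N)$. If $b(n)\propto n^{-\alpha-1}$ with $\alpha>1$, then $\|\piN-\vpi\|\sim(\alpha+1)\eps_N$. If $b(n)\propto\exp(-\sqrt n)$, then $\|\piN-\vpi\|\sim\sqrt N\eps_N/2$. Both choices satisfy Assumption~\ref{as:long}. Hence the aperiodicity condition, whose removal is proposed in \cite[Section~4]{OM-tv}, cannot be dropped even if only the order of the total variation error is sought.

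\section{Concluding Remarks}\label{sec:concl}

We have shown that, for an aperiodic $G$-matrix, the LI truncation multiplies the stationary distribution on the levels well below $N$ by $1/(1-\eps_N)$, up to an exponentially small relative error. The subgeometric rate in \eqref{eq:old} is therefore a normalization effect, and first moments suffice to remove it. The same holds for a periodic $G$-matrix if the jumps are truncated modulo the period.

Three questions remain open. Our constants depend on $\vP$, and we have not shown that they stay bounded in heavy traffic, that is, as $\sigma\uparrow0$. Formula \eqref{eq:per} does not determine the order of the error when $d\ge2$ and both $\|\vw_N\vPi\|=o(\oD(N))$ and $\eps_N=o(N\oD(N))$. Finally, a counterpart of \eqref{eq:exp} for the finite-level approximation of \cite{MKK} would allow the finer comparison of the two approximations suggested in \cite[Section~6]{OM-sub}.

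\appendix

\section{Proof of Lemma~\ref{lem:diff}}\label{app:lem}

Throughout the appendices we write $\vx=\piN$. We first derive four mean-drift identities, then show that $\vx-\vz$ is nearly proportional to $\vpi$, and finally identify the proportionality constant.

\medskip\noindent{\it Step 1: mean-drift identities.}
Put $\vP^{(\infty)}=\vP$, $\vc{a}_\infty=\vc{0}$, $\vc{b}_\infty=\vc{0}$, and $\sigma_\infty=\sigma$. For $\nu\in\{N,\infty\}$, let
\[
\vc{u}_\nu=(\vI-\vA+\ve\vc{\varpi})^{-1}(\ol{\vc{m}}_A-\vc{a}_\nu).
\]
Then $\|\vc{u}_\nu\|\le C$ and $(\vI-\vA)\vc{u}_\nu=\ol{\vc{m}}_A-\vc{a}_\nu-\sigma_\nu\ve$. We use the standard linear test function, given by $\vc{f}_\nu(0)=\vc{0}$ and $\vc{f}_\nu(k)=k\ve+\vc{u}_\nu$ for $k\ge1$. Truncation changes neither $\vA$ nor $\ol{\vB}(0)$, so
\begin{equation}\label{eq:drift}
(\vP^{(\nu)}\vc{f}_\nu-\vc{f}_\nu)(k)=
\begin{cases}
\ol{\vc{m}}_B-\vc{b}_\nu+\ol{\vB}(0)\vc{u}_\nu,&k=0,\\
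\sigma_\nu\ve-\vA(-1)\vc{u}_\nu,&k=1,\\
\sigma_\nu\ve,&k\ge2.
\end{cases}
\end{equation}
By Foster's argument, the truncated chain reaches the finite set formed by levels $0$ and $1$ in finite mean time from every state. It therefore has a stationary distribution, as claimed in Section~\ref{sec:LI}.

Define the linear functional
\[
L_\nu(\vv)=\vv(0)\{\ol{\vc{m}}_B-\vc{b}_\nu+\ol{\vB}(0)\vc{u}_\nu-\sigma_\nu\ve\}-\vv(1)\vA(-1)\vc{u}_\nu .
\]
It satisfies $|L_\nu(\vv)|\le C(\|\vv(0)\|+\|\vv(1)\|)$. By \eqref{eq:drift}, every probability vector $\vv$ satisfies $\vv(\vP^{(\nu)}\vc{f}_\nu-\vc{f}_\nu)=L_\nu(\vv)-|\sigma_\nu|$. Moreover, for both values of $\nu$, the vector $\vP\vc{f}_\nu-\vP^{(N)}\vc{f}_\nu$ equals $\vc{b}_N$ on level $0$ and $\vc{a}_N$ on every other level.

We also have $\vpi(\vP\vc{f}_\nu-\vc{f}_\nu)=0$ and $\vx(\vP^{(N)}\vc{f}_\nu-\vc{f}_\nu)=0$. Indeed, these hold with the bounded function $\vc{f}_\nu\wedge M$ in place of $\vc{f}_\nu$. We may let $M\to\infty$ by dominated convergence, because the one-step increment of $\vc{f}_\nu$ is integrable. Combining these facts with \eqref{eq:eps}, we obtain
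\begin{equation}\label{eq:L}
\begin{aligned}
L_N(\vx)&=|\sigma_N|,&\qquad L_N(\vpi)&=|\sigma_N|(1-\eps_N),\\
L_\infty(\vpi)&=|\sigma|,&\qquad L_\infty(\vx)&=|\sigma|(1+\wh{\eps}_N).
\end{aligned}
\end{equation}

\medskip\noindent{\it Step 2: approximate proportionality.}
Let $\vc{Q}$ and $\vx_*$ be the restrictions of $\vP$ and $\vx$ to the levels $k\ge1$. Since $\vx=\vx\vP+\vc{\eta}$, we have $\vx_*=\vx_*\vc{Q}+\vc{p}$, where $\vc{p}(m)=\vx(0)\vB(m)+\vc{\eta}(m)$. Hence $\vx_*=\vx_*\vc{Q}^t+\vc{p}\sum_{u<t}\vc{Q}^u$. As $t\to\infty$, the first term tends to zero by recurrence. The blocks of $\sum_{u<t}\vc{Q}^u$ increase to the bounded matrices $\vF(m;k)$, and $\vc{p}$ is summable. Therefore
\begin{equation}\label{eq:x}
\vx(k)=\vx(0)\vF(0;k)+\vz(k),\qquad k\in\bbZ_+ .
\end{equation}
Let $\vc{K}=\vB(0)+\vF(0;1)\vB(-1)$ be the transition matrix of the original chain observed on level $0$. It is irreducible and stochastic, and $\vpi(0)\vc{K}=\vpi(0)$. Substituting \eqref{eq:x} into $\vx(0)=\vx(0)\vB(0)+\vx(1)\vB(-1)$ gives $\vx(0)(\vI-\vc{K})=\vz(1)\vB(-1)$.

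Put $\theta=\vx(0)\ve/(\vpi(0)\ve)$, $\vr=\vx-\theta\vpi$, and $\omega=\|\wh{\vw}_N\vG^{N-1}\|$. Then $\vr(0)\ve=0$ and $\vr(0)(\vI-\vc{K})=\vz(1)\vB(-1)$. The map $\vv\mapsto\vv(\vI-\vc{K})$ is injective on $\{\vv:\vv\ve=0\}$, and $\|\vz(1)\|\le C\omega$ by \eqref{eq:z}. Thus $\|\vr(0)\|\le C\omega$, and so $|\vr(0)|\le C\omega\vpi(0)$. It now follows from \eqref{eq:x} that
\begin{equation}\label{eq:r}
|\vr(k)-\vz(k)|=|\vr(0)\vF(0;k)|\le C\omega\vpi(k),\qquad k\in\bbZ_+ .
\end{equation}
In particular, $\|\vr(1)\|\le C\omega$, and hence $|L_\nu(\vr)|\le C\omega$.

\medskip\noindent{\it Step 3: the constant.}
Applying $L_N$ and $L_\infty$ to $\vx=\theta\vpi+\vr$ and using \eqref{eq:L}, we find
\[
\theta(1-\eps_N)=1-\frac{L_N(\vr)}{|\sigma_N|},\qquad \theta=1+\wh{\eps}_N-\frac{L_\infty(\vr)}{|\sigma|}.
\]
Consequently,
\[
(1-\eps_N)\vx-\vpi=(1-\eps_N)\vr-\frac{L_N(\vr)}{|\sigma_N|}\vpi,\qquad
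\vx-(1+\wh{\eps}_N)\vpi=\vr-\frac{L_\infty(\vr)}{|\sigma|}\vpi .
\]
The lemma follows from \eqref{eq:r}, because $|\sigma_N|\ge|\sigma|$ and $0\le\eps_N\le C$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

For $1\le k\le N$, let $\omega_k=\|\wh{\vw}_N\vG^{N-k}\|$. Since $\vG$ is stochastic, $\omega_1\le\omega_k$. By \eqref{eq:z}, $\|\vz(k)\|\le C\omega_k$, and by Lemma~\ref{lem:diff}, $\|\vc{\xi}(k)\|\le C\omega_1\vpi(k)\ve$ for all $k\ge0$. As $\vz(0)=\vc{0}$, the first inequality in \eqref{eq:main1} follows from \eqref{eq:diff1}. The second is \eqref{eq:w}.

Part (ii) follows from (i), \eqref{eq:w}, and the bound $\oD(N)\le\oD(k)\le C\vpi(k)\ve$ from \eqref{eq:D}.

For (iii), write $\vF(k;k)=(\vI-\vc{Q}_k)^{-1}$, where $\vc{Q}_k$ is the substochastic matrix of first returns to level $k$ that avoid level $0$. Since $\|\vI-\vc{Q}_k\|\le2$, equation \eqref{eq:z} gives $\|\vz(k)\|\ge\omega_k/2$. If $\eps_N\le1/2$, then \eqref{eq:diff1} yields
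\[
\|(1-\eps_N)\vx(k)-\vpi(k)\|\ge\bigl(\tfrac14-C\vpi(k)\ve\bigr)\omega_k .
\]
It remains to choose $k_0$ such that $\sum_{n\ge k_0}\oD(n)\le|\sigma|/2$ and $C\vpi(k)\ve\le1/8$ for all $k\ge k_0$. \qed

\section{Proofs of Theorems~\ref{th:tv} and \ref{th:per}}\label{app:tv}

We begin with a reduction common to both theorems. Let $s=1$, and let $N$ be so large that $\eps_N\le1/2$. Equation \eqref{eq:diff1} reads $\vx-\vpi=\eps_N\vx+(1-\eps_N)\vz+\vc{\xi}$. We have $\|\vx-\vpi\|=2\|(\vx-\vpi)^+\|$, and $(a+b)^+=a+b^+-(a\wedge b^-)$ for $a\ge0$. Therefore
\begin{equation}\label{eq:half}
\tfrac12\|\vx-\vpi\|=\eps_N+(1-\eps_N)\|\vz^+\|-\Omega_N+O\bigl(\oD(N)\tau(N-1)\bigr),
\end{equation}
where $\Omega_N$ is the total mass of the elementwise minimum of $\eps_N\vx$ and $(1-\eps_N)\vz^-$. Bound this minimum by the second vector up to level $K$ and by the first above it. By \eqref{eq:z} and \eqref{eq:w},
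\begin{equation}\label{eq:Om}
0\le\Omega_N\le\eps_N\,\ol{\vx}(K)\ve+C\oD(N)\sum_{k=1}^K\tau(N-k),\qquad 1\le K\le N .
\end{equation}

\subsection{Proof of Theorem~\ref{th:tv}}

We first bound $\vLa_N[\vv]$. Let $h(m)=\sum_{i\ge0}\rho^i\|\vE(m+i)\|$, which is summable over $m\in\bbZ$. The definition of $\vU$ gives $\vU(m-t)\ge\vG^t\vU(m)$ for $t\ge1$, and thus
\[
\vU(m)-\vU(m-t)\le\sum_{i\ge0}(\vG^i-\vG^{i+t})\vE(m+i).
\]
Since $d=1$, the right-hand side has norm at most $Ch(m)$. Using also \eqref{eq:D} and the boundedness of $\vU$, we obtain
\begin{equation}\label{eq:Lam}
\begin{aligned}
\|\vLa_N[\vv](m)\|&\le C\oD(N)\|\vv\|&&\text{for all $\vv$},\\
\|\vLa_N[\vv](m)^+\|&\le C\oD(N)\sum_{\ell\ge0}\|\vv(\ell)\|h(m-\ell)&&\text{for $\vv\ge\vc{0}$}.
\end{aligned}
\end{equation}
In particular, $\gamma_N\le C\oD(N)$.

We next compare $\vz$ with $\vLa_N$. By \eqref{eq:F} and \eqref{eq:w}, for $k\in\bbN$,
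\begin{equation}\label{eq:zL}
\vz(k)=\vLa_N[\vx](k-N)-\wh{\vw}_N\vG^N\vU(k),\qquad
\|\wh{\vw}_N\vG^N\vU(k)\|\le C\oD(N)\rho^Nh(k).
\end{equation}
Hence $\|\vz^+\|\le C\oD(N)$, and \eqref{eq:half} and \eqref{eq:eps1} give $\|\vx-\vpi\|\le C\eps_N$. By linearity and \eqref{eq:Lam},
\begin{equation}\label{eq:LL}
\sup_m\|\vLa_N[\vx](m)-\vLa_N(m)\|\le C\oD(N)\eps_N .
\end{equation}
Formula \eqref{eq:all} follows from \eqref{eq:diff1} and \eqref{eq:Lam}--\eqref{eq:LL}.

Now fix $J\in\bbN$ and let $N>J$. We use \eqref{eq:zL}, and then \eqref{eq:LL} for $|m|\le J$ and \eqref{eq:Lam} for $|m|>J$. This gives
\[
\frac{\bigl|\|\vz^+\|-\gamma_N\bigr|}{\oD(N)}\le
C\Bigl(\rho^N+J\eps_N+\|\vx-\vpi\|+\sum_{|m|>J}\sum_{\ell\ge0}\|\vpi(\ell)\|h(m-\ell)\Bigr).
\]
Letting $N\to\infty$ and then $J\to\infty$, we get $\|\vz^+\|=\gamma_N+o(\oD(N))$. Thus \eqref{eq:half} becomes
\[
\|\vx-\vpi\|=2\eps_N+2\gamma_N-2\Omega_N+o(\oD(N)).
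\]

It remains to estimate $\Omega_N$. By \eqref{eq:Om} with $K=N-J$,
\begin{equation}\label{eq:Om2}
\Omega_N\le\eps_N\,\ol{\vx}(N-J)\ve+C\oD(N)\rho^J .
\end{equation}
For fixed $J$ we have $\ol{\vx}(N-J)\ve\le\ol{\vpi}(N-J)\ve+\|\vx-\vpi\|\to0$. Since $J$ is arbitrary and $\oD(N)\le\eps_N$, we get $\Omega_N=o(\eps_N)$, which proves \eqref{eq:tv1}.

Finally, summing \eqref{eq:main2} over $k\le N-J$ yields
\[
(1-\eps_N)\,\ol{\vx}(N-J)\ve=\ol{\vpi}(N-J)\ve-\eps_N+O(\oD(N)).
\]
In the subexponential case, \eqref{eq:tail} gives $\ol{\vpi}(N-J)\ve\sim\eps_N$, and we know that $\oD(N)=o(\eps_N)$. Hence $\ol{\vx}(N-J)\ve=o(\eps_N)$ for each fixed $J$. Then \eqref{eq:Om2} gives $\Omega_N=o(\eps_N^2+\oD(N))$, which proves \eqref{eq:tv2}. \qed

\subsection{Proof of Theorem~\ref{th:per}}

Taking $K=\lfloor\sqrt N\rfloor$ in \eqref{eq:Om} gives $\Omega_N=o(\eps_N+N\oD(N))$. In view of \eqref{eq:half}, it suffices to show that
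\begin{equation}\label{eq:goal}
\sum_{k=1}^N\|\vz(k)^+\|=\frac{N\|\vw_N\vPi\|}{2|\sigma|}+o(N\oD(N)),\qquad
\sum_{k>N}\|\vz(k)^+\|=o(N\oD(N)).
\end{equation}
Let $\zeta(k)=\sum_{i\ge k}\|\vE(i)\|$, so that $\sum_{k=1}^N\zeta(k)=o(N)$.

\medskip\noindent{\it Levels up to $N$.}
By \eqref{eq:F}, $\|\vF(k;k)-\vU(0)\|\le\zeta(k)$. Hence \eqref{eq:z}, \eqref{eq:w}, and \eqref{eq:Gn} give
\begin{equation}\label{eq:zper}
\|\vz(k)-\vw_N\vPi\vG^{N-k}\vU(0)\|\le C\oD(N)\{\|\vx-\vpi\|+\rho^{N-k}+\zeta(k)\}.
\end{equation}
The sum of the right-hand side over $1\le k\le N$ is $o(N\oD(N))$.

Let $\vg_c$, $c\in\bbZ/d\bbZ$, be the normalized restrictions of $\vg$ to the cyclic subclasses of $\vG$, ordered so that $\vg_c\vG=\vg_{c+1}$. Then $\vPi=\sum_c\vc{\psi}_c\vg_c$, where the column vectors $\vc{\psi}_c\ge\vc{0}$ add up to $\ve$, satisfy $\vG\vc{\psi}_{c+1}=\vc{\psi}_c$, and equal one on the respective subclasses. Multiplying the equation for $\vG$ by $\vc{\psi}_{c+1}$, we obtain
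\[
\vc{\psi}_c=\sum_{n\ge-1}\vA(n)\vc{\psi}_{c-n}.
\]
The elementwise maximum $\vc{\psi}=\max_c\vc{\psi}_c$ thus satisfies $\vc{\psi}\le\vA\vc{\psi}$. Since $\vA$ is irreducible, $\vc{\psi}$ is constant, and so $\vc{\psi}=\ve$. Hence the $\vc{\psi}_c$ are the indicators of a partition of the phases, and a step of size $n$ leads from part $c$ to part $c-n$.

It follows that $\vg_c\vU(0)=\sum_i\vg_{c+i}\vE(i)$ is supported on part $c$. These $d$ vectors therefore have disjoint supports, and their masses add up to $d/|\sigma|$ by \eqref{eq:U}. Write $\vw_N\vPi=\sum_cv_c\vg_c$, where $\sum_cv_c=0$. Then
\[
\sum_{j=0}^{d-1}\|(\vw_N\vPi\vG^j\vU(0))^+\|=\sum_cv_c^+\sum_{j=0}^{d-1}\|\vg_{c+j}\vU(0)\|=\frac{d\,\|\vw_N\vPi\|}{2|\sigma|}.
\]
The summands on the left are $O(\oD(N))$ and have period $d$ in $j$. Together with \eqref{eq:zper}, this proves the first relation in \eqref{eq:goal}.

\medskip\noindent{\it Levels above $N$.}
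By \eqref{eq:F}, $\vz(k)=\sum_{j\ge1}\vc{y}(j)\vE(k-j)$, where $\vc{y}(j)=\sum_{m\ge j}\vc{\eta}(m)\vG^{m-j}$. For all $j$ we have $\|\vc{y}(j)\|\le\|\vc{\eta}\|\le C\oD(N)$. For $m>N$ we have $\vc{\eta}(m)\le\vx(m-N)\ol{\vA}(N)$, and so $\|\vc{y}(j)^+\|\le C\oD(N)\sum_{\ell\ge j-N}\vx(\ell)\ve$ for $j>N$. Consequently,
\[
\sum_{k>N}\|\vz(k)^+\|\le C\oD(N)\Bigl(\sum_{j=1}^N\zeta(j)+\sum_{\ell\ge1}\ell\,\vx(\ell)\ve\Bigr).
\]

It remains to show that $\vx$ has mean level $o(N)$. Let $f$ be $\vc{f}_\infty$ plus a constant chosen so that $f(k,i)\ge k$. We have $\vP^{(N)}f\le\vP f$. By \eqref{eq:drift}, the pointwise square of $f$ therefore satisfies
\[
\vP^{(N)}f^2-f^2\le-2|\sigma|f+c_N,\qquad
c_N=C\Bigl(1+\sum_{n\ge1}(n\wedge N)^2\bigl(\|\vA(n)\|+\|\vB(n)\|\bigr)\Bigr).
\]
Since the first moments are finite, $c_N=o(N)$ by dominated convergence. Iterating the inequality shows that, in every state and for every $M>0$,
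\[
\limsup_{t\to\infty}\frac1t\sum_{u<t}(\vP^{(N)})^u(f\wedge M)\le\frac{c_N}{2|\sigma|}.
\]
We integrate with respect to $\vx$, apply the reverse Fatou lemma, and let $M\to\infty$. This gives $\sum_\ell\ell\,\vx(\ell)\ve\le c_N/(2|\sigma|)=o(N)$, and the second relation in \eqref{eq:goal} follows. \qed

\end{document}
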